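# Exact Limits on the Momentum Factor of the BP Algorithm with Adaptive Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the momentum factor τ can be, relative to the learning rate η, in the back-propagation (BP) algorithm whose momentum term is rescaled to τ times the gradient norm. Earlier convergence theorems require τ < η. Suppose first that each neuron has its own momentum coefficient. For bounded weights and small η, the gradient still tends to zero when τ = η. For every ratio τ/η > 1, we construct a network with two hidden layers and a tailored smooth activation on which, for every small η, some bounded run has a gradient of constant nonzero norm. Suppose next that all weights share one coefficient and τ > η. Started with zero momentum, the algorithm drives the gradient to zero for every objective that is bounded below and has an L-Lipschitz gradient if and only if (η+τ)L ≤ 1 and τ²L < η. For small η, the limit on τ is therefore η in the first case and √(η/L) in the second.

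## 1. Introduction

A momentum term is often added to the BP algorithm to speed up training. One adaptive rule keeps the direction of the previous step and resets its length to τ times the current gradient norm. Its convergence was analyzed for networks without a hidden layer in [2], with one hidden layer in [3], and with acyclic architectures in [4]. Xu and Xie [1] treat two hidden layers, with a separate coefficient for each neuron.

To our knowledge, all convergence theorems for this rule take τ = sη with s < 1. The momentum term is then shorter than the gradient term, and it can be treated as a relative error in the gradient, as in [5]. An arbitrary error of relative size s ≥ 1 can cancel the gradient, so this reasoning stops at s = 1. It does not tell us whether the algorithm itself fails there.

In this paper, we show that the answer depends on how the weights are grouped. For the algorithm of [1], weak convergence extends to s = 1 and to no larger value. With one shared coefficient, which includes the setting of [2], s can be as large as nearly $(\eta L)^{-1/2}$ for small η, and we find the exact region of convergence for s > 1. The error need not decrease at every step in this region, so we add the squared uphill slope to it to obtain a Lyapunov function. Our induction on descent directions is in the spirit of Al-Baali [6]. Rotating orbits were used as counterexamples for constant momentum by Goujaud, Taylor and Dieuleveut [7]. Section 2 states the results, and Section 3 proves them.

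## 2. Momentum BP Algorithm and Its Convergence

Consider a network with $l,m,n,1$ neurons in its four layers and activation $g$, applied componentwise. For samples $(\xi^j,O^j)\in\mathbb R^l\times\mathbb R$, the output and the error are

$$\zeta(\xi)=g\big(w\cdot g(Vg(U\xi))\big),\qquad E(w,V,U)=\frac12\sum_{j=1}^J\big(O^j-\zeta(\xi^j)\big)^2 .$$

We state the algorithm for a general differentiable objective $f(x)$ whose variables are divided into blocks $x_b$. Write $p^k=\nabla f(x^k)$ and $\Delta x^k=x^k-x^{k-1}$. Let $e_b^k=\Delta x_b^k/\|\Delta x_b^k\|$, with $e_b^k=0$ if $\Delta x_b^k=0$. Given $x^0,x^1$ and $\eta,\tau>0$, the update is

$$\Delta x_b^{k+1}=\tau\|p_b^k\|\,e_b^k-\eta\,p_b^k,\qquad k=1,2,\ldots \tag{1}$$

The algorithm of [1] has $f=E$, and its blocks are $w$, the rows of $V$ and the rows of $U$. We call this the *neuron-wise rule*. The *shared rule* has a single block. A run starts *from rest* if $x^0=x^1$.

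We use the following assumptions.

(A1) $g$ is $C^2$, and $g,g',g''$ are bounded.

(A2) $\|w^k\|$ and $\|V^k\|$ are bounded uniformly in $k$.

(A3) The points $x^k$, $k\ge1$, lie in a convex set on which $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

**Remark 2.1.** By the chain rule, (A1) and (A2) imply (A3) for $f=E$. The constant $L$ depends on $g$, the data, the widths and the bound in (A2). Also, $E$ is bounded above under (A1). In [1] only $w^k$ is assumed bounded, but Lemma 3.2 there uses a bound on $V^k$ too. Both are assumed in [4].

**Theorem 2.1 (shared rule).** Let $\tau>\eta$, and consider the condition

$$(\eta+\tau)L\le1\quad\text{and}\quad \tau^2L<\eta. \tag{2}$$

(i) Assume (A3) and (2). For a run from rest, $f(x^k)$ converges and

$$\sum_{k\ge1}\|p^k\|^2\le\frac{2\,\big(f(x^1)-\inf_k f(x^k)\big)}{\eta-\tau^2L}. \tag{3}$$

For arbitrary $x^0,x^1$, either $f(x^k)$ increases to $+\infty$, or $f(x^k)$ converges and $\sum_k\|p^k\|^2<\infty$. If $f$ is real analytic and the run is bounded, then $x^k$ converges to a stationary point.

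(ii) If (2) fails, there is a strongly convex $f$ on $\mathbb R$ or $\mathbb R^2$, with $L$-Lipschitz gradient, such that $\inf_k\|p^k\|>0$ for the runs from rest that start in some nonempty open set.

For a network satisfying (A1), (A2) and (2), the shared rule thus gives $\nabla E\to0$ from all initial weights.

**Theorem 2.2 (any division into blocks).** Assume (A3).

(i) If $\tau\le\eta<1/L$, then for all $x^0,x^1$ the values $f(x^k)$ are nonincreasing and $\sum_k\|p^k\|^2<\infty$.

(ii) Let $\tau>\eta$, and let the run start from rest. Suppose that $\|p_b^k\|\ge\delta\|p^k\|$ for all $b,k$, where $0<\delta\le1$, and that $(\eta+\tau)^2L\le\delta\eta/2$. Then

$$f(x^{k+1})\le f(x^k)-\tfrac12(\eta+\tau)\|p^k\|^2\qquad(k\ge2).$$

**Theorem 2.3 (failure with several blocks).**

(i) For every $s>1$ there are a $C^\infty$ activation satisfying (A1), a data set for the network with $(l,m,n)=(2,2,1)$, and constants $\eta_0,c_0,C_0>0$ with the following property. For every $\eta\in(0,\eta_0)$, the neuron-wise rule with $\tau=s\eta$ has a run along which all weights are bounded by $C_0$ and $\|\nabla E\|$ is a constant at least $c_0$.

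(ii) Let $f(x,y)=x^2+xy+y^2$, with blocks $x$ and $y$. If $\tau>\eta$ and $\eta+\tau<1/3$, then $\inf_k\|p^k\|>0$ for almost every start from rest with $x>0$ and $2x+y<0$.

**Remark 2.2.** Theorems 2.2(i) and 2.3(i) show that, under (A1) and (A2), the weak convergence theorem of [1] holds exactly for $s\le1$. For the shared rule with $\eta L\le(3-\sqrt5)/2$, Theorems 2.1 and 2.2(i) show that the admissible factors are exactly $\tau<\sqrt{\eta/L}$. For that rule, Theorem 2.2(ii) applies with $\delta=1$ and gives the usual descent guarantee of the gradient method with learning rate $\eta+\tau$.

## 3. Proof of Theorems

Write $f_k=f(x^k)$ and $t_+=\max(t,0)$. Replacing $(f,\eta,\tau)$ by $(f/a,a\eta,a\tau)$, where $a>0$, does not change (1). We call this rescaling.

### 3.1. Error function expansion

By (A3),

$$\big|f_{k+1}-f_k-p^k\cdot\Delta x^{k+1}\big|\le\frac L2\|\Delta x^{k+1}\|^2,\qquad \|p^{k+1}-p^k\|\le L\|\Delta x^{k+1}\|. \tag{4}$$

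Let $\tau>\eta$. Fix a block, omit its index, and suppose that $p^k\ne0$ and $e^k\ne0$. Let $\theta_k,\alpha_k\in[0,\pi]$ be the angles that $e^k$ and $\Delta x^{k+1}$ make with $-p^k$. Put

$$D_k=\frac{\|\Delta x^{k+1}\|}{\|p^k\|},\qquad c_k=-\frac{p^k\cdot\Delta x^{k+1}}{\|p^k\|^2}.$$

Omitting $k$ as well, we obtain from (1) that $\tau-\eta\le D\le\tau+\eta$ and

$$c=D\cos\alpha=\eta+\tau\cos\theta,\qquad D\sin\alpha=\tau\sin\theta,\qquad D^2=\tau^2-\eta^2+2\eta c. \tag{5}$$

Since $\tau>\eta$, the angle $\theta-\alpha$ between $e^k$ and $\Delta x^{k+1}$ is acute. By the law of sines, it equals $\arcsin(\eta\sin\theta/D)$.

Suppose that $p^{k+1}\ne0$ and $\|p^{k+1}-p^k\|\le R\|p^k\|$ with $R\le1$. Then the gradient turns by at most $\arcsin R$, so

$$\theta_{k+1}\le\alpha_k+\arcsin R=\theta_k-\arcsin\frac{\eta\sin\theta_k}{D_k}+\arcsin R. \tag{6}$$

### 3.2. Useful lemmas

In Lemmas 3.1–3.3 we consider the shared rule with $\tau>\eta$, under (A3) and (2), rescaled so that $L=1$. By (4), we can take $R=D_k\le1$ in (6). A run stops moving once its gradient vanishes, and we use $\theta_k$ and $c_k$ only before that time.

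**Lemma 3.1.** If $c_k\ge0$, then $c_{k+1}\ge\eta-\tau^2>0$.

*Proof.* We have $\alpha_k\le\pi/2$, so $\alpha_k+\arcsin D_k\le\pi$. By (5) and (6),

$$\cos\theta_{k+1}\ge\cos\alpha_k\sqrt{1-D_k^2}-D_k\sin\alpha_k\ge-\tau .$$

Substituting this in (5) proves the claim. ∎

**Lemma 3.2.** Define

$$H_k=f_k+\frac{2(1-\eta)}{3\eta}\,(e^k\cdot p^k)_+^2 .$$

If $c_k\ge0$, then $H_{k+1}\le H_k-\frac12(\eta-\tau^2)\|p^k\|^2$.

*Proof.* Write $c=c_k=\eta(1+\sigma)/2$. Then $\sigma\ge-1$ and $\eta\sigma\le\eta+2\tau\le2$. By (5),

$$D_*^2:=\eta(1+\eta\sigma)=D^2+(\eta-\tau^2)>D^2 .$$

The first inequality in (4) gives

$$\frac{f_{k+1}-f_k}{\|p^k\|^2}\le-c+\frac{D^2}2=-\frac{\eta(1-\eta)\sigma}{2}-\frac{\eta-\tau^2}{2}.$$

The second inequality in (4), together with $c\ge0$, gives

$$\frac{e^{k+1}\cdot p^{k+1}}{\|p^k\|}\le D-\frac cD\le D_*-\frac c{D_*}=\frac{\sqrt\eta}{2}\,\frac{1-\sigma+2\eta\sigma}{\sqrt{1+\eta\sigma}} .$$

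Also $e^k\cdot p^k/\|p^k\|=(\eta-c)/\tau=\eta(1-\sigma)/(2\tau)$. As $\tau^2<\eta$, this implies

$$(e^k\cdot p^k)_+^2\ge\tfrac\eta4(1-\sigma)_+^2\|p^k\|^2 .$$

Combining the three estimates, we get

$$\frac{H_{k+1}-H_k}{\|p^k\|^2}\le-\frac{\eta-\tau^2}2+\frac{1-\eta}6\,Q,\qquad Q=\frac{(1-\sigma+2\eta\sigma)_+^2}{1+\eta\sigma}-(1-\sigma)_+^2-3\eta\sigma .$$

If $-1\le\sigma\le1$, we drop the positive parts and expand:

$$(1+\eta\sigma)\,Q\le-\eta\sigma^2(2-\eta+\sigma)\le0 .$$

If $\sigma>1$, then $(1-\sigma+2\eta\sigma)_+\le2\eta\sigma$, and so

$$(1+\eta\sigma)\,Q\le\eta\sigma(\eta\sigma-3)\le0 .$$

In both cases $Q\le0$. ∎

**Lemma 3.3.** If $c_k<0$ for all $k\ge1$, then $f_{k+1}\ge f_k+\frac12(\tau-\eta)^2\|p^k\|^2$ for all $k\ge1$.

*Proof.* By (5), both $c$ and $c+D^2$ are decreasing functions of $\theta$. Hence $Z=\{\theta:-D^2\le c\le0\}$ is a compact interval. On $Z$ we have $D^2\le\tau^2-\eta^2$ and $c^2\le D^4$. Therefore

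$$(\eta\tau\sin\theta)^2=\eta^2(D^2-c^2)\ge D^2(\eta^2-\eta^2\tau^2)>D^2\tau^2(\tau^2-\eta^2)\ge\tau^2D^4 .$$

Thus $\eta\sin\theta/D>D$ on $Z$. By (6) and compactness, there is $\gamma>0$ such that $\theta_k\in Z$ implies $\theta_{k+1}\le\theta_k-\gamma$. Since $c_{k+1}<0$, it also implies $\theta_{k+1}\in Z$. This cannot continue forever, so no $\theta_k$ lies in $Z$.

Hence $c_k<-D_k^2$ for all $k$, and (4) gives $f_{k+1}-f_k\ge\frac12D_k^2\|p^k\|^2$. Finally, $D_k\ge\tau-\eta$. ∎

The next three lemmas prepare Theorem 2.3(i). The idea is to keep $w$ and $V$ fixed while the two rows of $U$ rotate, one moving downhill and the other uphill.

Fix $s>1$ and put $\kappa=(s-1)/(s+1)$. For $(l,m,n)=(2,2,1)$, write $V=(v_1,v_2)$ and regard the rows $u_1,u_2$ of $U$ as complex numbers. Set

$$A=|u_1|^2,\qquad B=|u_2|^2,\qquad \bar u_1u_2=C+i\Omega,\qquad X=(w,v_1,v_2,A,B,C).$$

We work near $X^*=(2,1,1,1,\kappa,0)$, with $\Omega=\sqrt{AB-C^2}>0$.

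The equation $\beta=s|1-\beta e^{-i\omega}|$ has two positive roots $\beta_1(\omega),\beta_2(\omega)$ for small $\omega$. They are analytic in $\omega$, with $\beta_1(0)=s/(s+1)$ and $\beta_2(0)=s/(s-1)$. For $\omega=\nu\eta$ and $z=e^{i\omega}$, define

$$\Lambda_j(\nu,\eta)=-\frac{(z-1)(1-\beta_j/z)}{\eta}.$$

These functions extend analytically to $\eta=0$, where $\Lambda_1=-i\nu/(s+1)$ and $\Lambda_2=i\nu/(s-1)$.

For a smooth function $F(X)$, consider the following seven real equations in $(X,\nu)$:

$$\begin{gathered}F_w=F_{v_1}=F_{v_2}=0,\\ 2AF_A+(C+i\Omega)F_C=A\Lambda_1,\qquad 2BF_B+(C-i\Omega)F_C=B\Lambda_2 .\end{gathered} \tag{7}$$

**Lemma 3.4.** Let $(X,\nu)$ solve (7), with $\eta>0$ and $\nu\eta\ne0$ small. Then constant $w,V$ and $u_j^k=z^ku_j$ form a run of the neuron-wise rule for $F$ with $\tau=s\eta$.

*Proof.* Rotation leaves $X$ unchanged. The gradients in $w$ and $V$ vanish, so these blocks do not move. The other two gradients are $2F_Au_1+F_Cu_2$ and $2F_Bu_2+F_Cu_1$. By (7), they equal $\Lambda_ju_j$ along the whole orbit.

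The coefficient of $\Delta u_j^k$ in (1) is

$$\frac{\tau|\Lambda_j|}{|z-1|}=s|1-\beta_j/z|=\beta_j .$$

So the step is $[\beta_j(1-1/z)-\eta\Lambda_j]u_j^k=(z-1)u_j^k$, as required. ∎

Put $\ell=1+2v_1+2v_2$ and $O_0=9-\kappa$. For a polynomial $\Phi(t)=\sum_{k=2}^6\Phi_kt^k$, define

$$F^*=\tfrac12(w\ell-O_0)^2+w\Gamma,\qquad \Gamma=v_1^2A+2v_1v_2C+v_2^2B+v_1\Phi(A)+v_2\Phi(B).$$

**Lemma 3.5.** One can choose $\Phi$ so that, for $F=F^*$ and $\eta=0$, system (7) has a solution $(X^*,\nu^*)$ with $\nu^*\ne0$ and nonsingular Jacobian.

*Proof.* Let $\mu=O_0-w\ell$, $S_1=v_1A+v_2C$ and $S_2=v_1C+v_2B$. For $\nu\ne0$, the two imaginary parts in (7) are equivalent to

$$B=\kappa A,\qquad \nu=-(s+1)\,\Omega F_C/A. \tag{8}$$

After division by $2wv_j$, the two real parts become

$$S_1=-A\Phi'(A),\qquad S_2=-B\Phi'(B). \tag{9}$$

The equations $F_{v_j}=0$ become

$$2S_1+\Phi(A)=2\mu=2S_2+\Phi(B). \tag{10}$$

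The equation $F_w=0$ reads $\Gamma=\mu\ell$. Given (10), this is equivalent to

$$\mu=-v_1S_1-v_2S_2. \tag{11}$$

These operations on the equations preserve the rank of the Jacobian at a solution.

By Hermite interpolation, choose $\Phi$ with

$$\Phi'(1)=\Phi'(\kappa)=-1,\qquad \Phi(1)=-4-2\kappa,\qquad \Phi(\kappa)=-2-4\kappa .$$

Then $X^*$ solves (8)–(11), with $\mu=-1-\kappa$ and $\nu^*=-4(s+1)\sqrt\kappa$.

Let $\Psi(t)=\Phi(t)-2t\Phi'(t)$. Adding $t^2(t-1)^2(t-\kappa)^2$ to $\Phi$ keeps the four interpolation conditions. It changes $\Psi'(1)-\kappa\Psi'(\kappa)$ by $-4(1-\kappa)^2(1-\kappa^4)\ne0$. So we may assume that $\Psi'(1)\ne\kappa\Psi'(\kappa)$.

Now let dots denote a vector in the kernel of the Jacobian. Equations (9) and (10) give $\Psi(A)=2\mu=\Psi(B)$. Together with $\dot B=\kappa\dot A$, this forces $\dot A=\dot B=\dot\mu=0$. Linearizing (9) and (11) then gives

$$\dot v_1+\dot C=0,\qquad \kappa\dot v_2+\dot C=0,\qquad \dot v_1+\kappa\dot v_2=0 .$$

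Hence $\dot C=\dot v_1=\dot v_2=0$. Finally, $\dot\mu=0$ gives $\dot w=0$, and (8) gives $\dot\nu=0$. ∎

**Lemma 3.6.** There are $C^\infty$ activations satisfying (A1), data sets and integers $N$ for which, near $X^*$, the function $E/N$ depends only on $X$ and is arbitrarily $C^2$-close to $F^*$ plus a constant.

*Proof.* Let $P(t)=t+t^4+t^6+t^8+t^{10}+t^{12}$ and $0<\epsilon\le1$. Choose a smooth, compactly supported $g$ such that, for $|t|\le1$,

$$g(t)=2+P(t),\qquad g(4+t)=5+t+\epsilon t^2,\qquad g(10+t)=10+t .$$

There are $r_0>0$ and a neighborhood of $X^*$, both independent of $\epsilon$, on which for $\|\xi\|\le r_0$

$$\zeta=w(5+y+\epsilon y^2),\qquad y=2v_1+2v_2-4+v_1P(u_1\cdot\xi)+v_2P(u_2\cdot\xi).$$

Let $\langle\cdot\rangle_r$ denote the mean over the circle $\|\xi\|=r$. Then $\langle\zeta\rangle_r=\sum_{k=0}^{12}M_kr^{2k}$, where each $M_k$ is a polynomial in $X$ and $\epsilon$. Since $P$ has no quadratic term,

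$$M_1=\tfrac\epsilon2\,w\,(v_1^2A+2v_1v_2C+v_2^2B).$$

At $\epsilon=0$ we have $M_0=w\ell$ and $M_k=\gamma_kw(v_1A^k+v_2B^k)$ for $2\le k\le6$. Here $\gamma_k>0$ is the mean of $\cos^{2k}$.

Put $a_1=2/\epsilon$, put $a_k=\Phi_k/\gamma_k$ for $2\le k\le6$, and let all other $a_k$ be zero. Fix distinct radii $r_1,\ldots,r_{13}\in(0,r_0)$, and solve the Vandermonde system

$$49\sum_{j=1}^{13}O_jr_j^{2k}=-Na_k,\qquad k=0,\ldots,12 .$$

The data consist of $N$ copies of $(0,O_0)$ and, for each $j$, the vertices of a regular 49-gon on the circle $\|\xi\|=r_j$, each with target $O_j$. Because $\zeta^2$ has degree at most 48 in $\xi$, the averages over polygons equal the averages over circles. Thus

$$\frac EN=\frac12(M_0-O_0)^2+\sum_ka_kM_k+\frac{49}{2N}\sum_j\langle\zeta^2\rangle_{r_j}+\text{const}.$$

Apart from the constant, this tends to $F^*$ in $C^2$ as $\epsilon\to0$ and $N\to\infty$. ∎

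### 3.3. Proof of Theorems

**Proof of Theorem 2.1(i).** Rescale to $L=1$. From rest, $\Delta x^2=-\eta p^1$. By (4), $f_2\le f_1-\frac\eta2\|p^1\|^2$ and $e^2\cdot p^2\le0$. Hence $H_2=f_2$ and, unless the run has stopped, $c_2>0$. Lemmas 3.1 and 3.2 now apply at every later step. Summing and using $H_k\ge f_k$ gives (3). Since $H_k$ converges and $p^k\to0$, the values $f_k$ converge.

For any other start, the same argument applies from the first index with $c_k\ge0$. If there is no such index and the run does not stop, Lemma 3.3 shows that $f_k$ increases. In that case $\sum_k\|p^k\|^2<\infty$ unless $f_k\to+\infty$.

For the last assertion we use the standard argument of [8]. Suppose the run does not stop, and let $f_\infty=\lim f_k$. Put $W_k=H_k-f_\infty$, or $W_k=f_\infty-f_k$ in the case of Lemma 3.3. For large $k$ there are constants $a,a'>0$ with

$$W_k-W_{k+1}\ge a\|p^k\|^2,\qquad 0<W_k\le|f_k-f_\infty|+a'\|p^k\|^2 .$$

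Łojasiewicz's inequality gives $q\in[\frac12,1)$ such that $|f-f_\infty|^q=O(\|\nabla f\|)$ near the compact set of limit points. Hence $W_k^q=O(\|p^k\|)$. By concavity, $W_k^{1-q}-W_{k+1}^{1-q}\ge a''\|p^k\|$ for some $a''>0$. So $\sum_k\|\Delta x^{k+1}\|\le\sum_k\|p^k\|<\infty$, and $x^k$ converges to a stationary point. ∎

**Proof of Theorem 2.1(ii).** First suppose that $(\eta+\tau)L>1$. Choose $\lambda\le L$ with $1/(\eta+\tau)<\lambda<1/\eta$, and let $f(x)=\lambda x^2/2$. From rest at any $x^1>0$,

$$x^2=(1-\eta\lambda)x^1>0,\qquad x^3=(1-(\eta+\tau)\lambda)x^2<0 .$$

After this, $x^{k+1}=(1+(\tau-\eta)\lambda)x^k$, and the run diverges.

Otherwise $(\eta+\tau)L\le1$ and $\lambda:=\eta/\tau^2\le L$. On $\mathbb C$, take $f=\lambda f_0$ with

$$f_0(x)=\tfrac12|x|^2-\tfrac14(\operatorname{Re}x-1)_+^2 .$$

This function is strongly convex, and its gradient is $L$-Lipschitz. After rescaling we may assume that $f=f_0$, $\eta=\tau^2$ and $\eta<\tau\le1-\eta$.

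In the unit disc, $p^k=x^k$. Write $e^k=e^{i\phi_k}x^k/|x^k|$. Then (1) becomes

$$\Delta x^{k+1}/x^k=\tau e^{i\phi_k}-\eta,\qquad x^{k+1}/x^k=\tau e^{i\phi_k}+1-\eta .$$

So $\phi_{k+1}=T(\phi_k)$, where

$$T(\phi)=\arg(\tau e^{i\phi}-\eta)-\arg(\tau e^{i\phi}+1-\eta)$$

maps $(0,\pi)$ into itself. Define $\sigma$ by $\cos\phi=\tau(1-\sigma)/2$. The moduli $D$ and $\rho$ of the two ratios above satisfy

$$D^2=\eta(1+\eta\sigma),\qquad \rho^2=1-\eta(1-\eta)\sigma .$$

Direct computation gives

$$T'(\phi)=\frac{\tau^2-\eta^2}{2D^2}+\frac{(1-\eta)^2-\tau^2}{2\rho^2}>0,\qquad \cot T(\phi)-\cot\phi=\frac{\eta^2\sigma}{\tau\sin\phi}.$$

Thus $\phi_*=\arccos(\tau/2)$ is the only fixed point, and $\phi_*<T(\phi)<\phi$ on $(\phi_*,\pi)$. Moreover, $T'(\phi_*)=1-2\eta+\eta^2/2<1$.

Consequently, if $0<|x^2|<1$ and $\phi_2\in(\phi_*,\pi)$, then $\sigma_k>0$ and $\sum_k\sigma_k<\infty$. Since $0<\rho_k<1$, the iterates stay in the disc, and $|x^k|$ decreases to a positive limit. By conjugation, the same holds if $-\phi_2\in(\phi_*,\pi)$.

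Now start from rest at $x^1=1+\epsilon+i\epsilon$. The gradient $p^1=1+\epsilon/2+i\epsilon$ is not parallel to $x^1$. For small $\epsilon>0$, the point $x^2$ is close to $1-\eta$, and $|\phi_2|$ is close to $\pi$ but different from it. The required conditions therefore hold, and they persist for nearby $x^1$. ∎

**Remark 3.1.** The boundary $\tau^2L=\eta$ is also attained by a network without a hidden layer. Take a smooth odd $g$ with $g'=1$ on $[0,1]$ and $g'=0$ on $[7,\infty)$, such that $-\frac14\le g''\le0$ on $[1,7]$ and $\max g=4$. The two unit vectors, with targets 0, give $E=\frac12g(w_1)^2+\frac12g(w_2)^2$. Since $|g'^2+gg''|\le1$, we have $L=1$. If $\eta=\tau^2<1$ and $2\sin(\omega/2)=\tau$, then $w^k=\frac12e^{ik\omega}$ solves (1).

**Proof of Theorem 2.2(i).** Squaring $\|\Delta x_b^{k+1}+\eta p_b^k\|\le\eta\|p_b^k\|$ gives

$$p_b^k\cdot\Delta x_b^{k+1}\le-\|\Delta x_b^{k+1}\|^2/(2\eta). \tag{12}$$

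By (4), $f_{k+1}\le f_k-\frac12(1/\eta-L)\|\Delta x^{k+1}\|^2$. Hence $\sum_k\|\Delta x^k\|^2<\infty$. If $\tau<\eta$, we finish by using $\|\Delta x^{k+1}\|\ge(\eta-\tau)\|p^k\|$.

Let $\tau=\eta$ and $k\ge2$. If $e_b^k=0$, then $\|\Delta x_b^{k+1}\|=\eta\|p_b^k\|$. Otherwise (12) gives $e_b^k\cdot p_b^{k-1}\le0$, and so

$$\|\Delta x_b^{k+1}\|\ge e_b^k\cdot\Delta x_b^{k+1}\ge\eta\big(\|p_b^k\|-\|p_b^k-p_b^{k-1}\|\big).$$

Combining the blocks, we get $\|p^k\|\le\|\Delta x^{k+1}\|/\eta+L\|\Delta x^k\|$. The right side is square summable. ∎

**Proof of Theorem 2.2(ii).** We may assume that the gradient has not vanished. By (4), in every block we can use (6) with

$$R=\frac{(\eta+\tau)L}{\delta}\le\frac{\eta}{2(\eta+\tau)}\le\frac14 .$$

We claim that $\theta_k\le\pi/3$ in every block for all $k\ge2$. From rest, $\theta_2\le\arcsin R$. If $\theta_k<\pi/6$, then $\theta_{k+1}\le\pi/6+\arcsin\frac14<\pi/3$. If $\pi/6\le\theta_k\le\pi/3$, then $\eta\sin\theta_k/D_k\ge R$, so $\theta_{k+1}\le\theta_k$. This proves the claim.

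By (4) and (5),

$$f_{k+1}-f_k\le-\Big(\eta+\frac\tau2-\frac L2(\eta+\tau)^2\Big)\|p^k\|^2\le-\frac{\eta+\tau}2\|p^k\|^2 .\qquad∎$$

**Proof of Theorem 2.3(i).** A nonsingular solution of (7) persists under $C^2$-small changes of $F$. By Lemmas 3.5 and 3.6, we can therefore fix an activation and a data set for which (7), with $F=E/N$ and $\eta=0$, has a nonsingular solution with $\nu\ne0$.

The implicit function theorem gives a solution for every small $\eta>0$, and these solutions converge as $\eta\to0$. Lemma 3.4 turns them into runs that are bounded uniformly in $\eta$. Along each run the gradient norm of $F$ is constant and at least $|\Lambda_1|\sqrt A$. As $\eta\to0$, this bound tends to $|\nu|\sqrt A/(s+1)>0$. Rescaling from $E/N$ to $E$ leaves $s$ unchanged and completes the proof. ∎

**Proof of Theorem 2.3(ii).** Each step multiplies $(x,y)$ by a matrix $I-\operatorname{diag}(a_1,a_2)\nabla^2f$ with $a_j\in\{\eta,\eta+\tau,\eta-\tau\}$. These finitely many matrices are invertible, because $3(\eta+\tau)<1$. So the starting points whose runs meet the line $f_x=0$ lie in countably many lines.

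For every other starting point in the stated set, the first step increases $x$. By induction, $\Delta x^{k+1}\ge(\tau-\eta)|f_x(x^k,y^k)|>0$ at every later step. The smallest eigenvalue of $\nabla^2f$ is 1, so $\|p^k\|\ge x^k\ge x^1>0$. ∎

## 4. Conclusion

For bounded weights and small learning rates, the restriction $s<1$ in [1] can be relaxed to $s\le1$ and no further. Sharing one momentum coefficient among all weights raises the limit to $\tau<\sqrt{\eta/L}$, and (2) is the exact region of convergence from rest when $\tau>\eta$. The run in Theorem 2.3(i) uses a tailored activation and nonzero initial momentum, and we do not claim that it attracts nearby runs. Whether the logistic activation admits such a run remains open.
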